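\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}_n}
\newcommand{\Pn}{\mathbb{P}_n}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{Coverage of Credible Intervals for Multivariate Monotone Densities without Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
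\maketitle

\begin{abstract}
\noindent
We study credible intervals for the value of a monotone density on $[0,1]^d$, formed by passing a Dirichlet posterior through a block min-max, max-min or averaged map. Wang and Ghosal found their limiting coverage at points where the density has a Taylor expansion, and their recalibration needs the orders of that expansion. We prove the limit theorem under a growth condition that involves no derivatives. By reflecting the data about the point of interest, we then obtain credibility levels with exactly the desired limiting coverage. The method needs no knowledge of the smoothness and applies whenever the increments of the density are locally odd, which includes all cases they treated. Finally, we drop every local condition. Averaged over the point, the worst-case limiting noncoverage of the $(1-\gamma)$-credible interval over all bounded monotone densities is $\exp\{-\Theta((\log(1/\gamma))^{1/d})\}$ as $\gamma\to0$. For every such density, the length of the interval is of the locally optimal order at most points, with no logarithmic loss.
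\vskip 0.3cm
\noindent
{\bf Keywords:} Average coverage; Credible intervals; Immersion posterior; Monotone density; Recalibration.
\end{abstract}

\section{Introduction}

A monotone function can be estimated without smoothness, but the usual intervals for its value at a point rely on smoothness. In one dimension, both the rate and the limit law of the standard estimators depend on how flat the function is at the point \cite{PR,Wright}, and likelihood ratio intervals \cite{BW} are calibrated for a nonzero derivative. In several dimensions, the block estimators of \cite{FLN,DZ} have a limit law \cite{HZ} governed by the vector $\eta$ of orders of the first nonvanishing partial derivatives. The pivotal intervals of \cite{DHZ} are asymptotically exact if $\eta$ is known and certain mixed derivatives vanish, and can be made conservative over a given range of $\eta$. Unknown flatness has been handled in one dimension, by a modified bootstrap that needs an upper bound on the order \cite{CJN}, and by sample splitting \cite{MSK}. The latter paper allows triangular arrays and obtains median unbiasedness from the oddness of the local increments. Other constructions are designed to cover all monotone functions. They include the locally optimal univariate intervals of \cite{CLX} and the multivariate intervals and bands of \cite{KK,DMS}, which adapt over H\"older classes.

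On the Bayesian side, one may ignore the constraint in the prior and make each posterior draw monotone afterwards \cite{LD}. The limiting coverage of the resulting intervals was found in \cite{CG1,CG2} for one variable and in \cite{WGreg} for multivariate regression. The work closest to ours is that of Wang and Ghosal \cite{WG} on multivariate densities. Their Theorem 4.1 gives the weak limit of three ``immersion posteriors'' at a point where the density has an anisotropic Taylor expansion. The limiting coverage differs from the credibility, and they correct it with tables computed for a given $\eta$. In practice $\eta$ is unknown. Moreover, when mixed derivatives enter the expansion, their coefficients cannot in general be scaled out of the limit. Nothing is asserted for densities without such an expansion.

In this paper we keep the Dirichlet prior and the three maps of \cite{WG}, and strengthen their theorem in two directions. First, we prove it under a growth condition alone, and replace the tables by credibility levels computed from the data. If the increments of the density are locally odd, then in the limit the odd part of the data carries the whole unknown shape, while the even part is the parameter plus noise. Keeping the former and redrawing the latter gives exact limiting coverage in every dimension. It works for all $\eta$ at once, allows mixed derivatives and fractional orders, and does not split the sample.

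Second, we determine what the credible intervals achieve when only monotonicity and boundedness are assumed. We use coverage averaged over the point, in the sense of \cite{Wahba,Nychka}. One credibility level, depending only on $d$ and the target, then serves for all densities, and we find its sharp order. The main step is geometric. Around most points of an arbitrary monotone function, the region where the function stays within the noise level is comparable to a box, with constants that do not depend on the sample size. We know of no earlier coverage guarantee for these intervals over all monotone densities, even for $d=1$.

Section~\ref{sec:setup} describes the posterior. Section~\ref{sec:point} contains the pointwise results and Section~\ref{sec:all} those for arbitrary monotone densities. Section~\ref{sec:proofs} gives the proofs, using the inequalities collected in Appendix~\ref{sec:aux}.

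\section{Setup, prior and posterior}\label{sec:setup}

{\it Notations}. For $s,t\in\RR^d$, the relations $s\preceq t$ and $s\prec t$, the product $s\circ t$ and the minimum $s\wedge t$ are coordinatewise. The set $[s,t]=\{y:s\preceq y\preceq t\}$ is called a box. The unit vectors are $e_k$, and $\one=\sum_ke_k$. We write $|A|$ for Lebesgue measure, $|t|=\prod_kt_k$ for $t\succeq0$, and $2^m=(2^{m_1},\dots,2^{m_d})$ for an integer vector $m$. A locally integrable function $f$ is identified with the set function $f(A)=\int_Af$. White noise is the centered Gaussian process with covariance $|A\cap A'|$. Indicators are written $\Ind$ and weak convergence $\rightsquigarrow$. The positive constants $c,C$ depend only on $d$ and may change from line to line.

Let $\cG_B$ be the class of coordinatewise nonincreasing densities on $[0,1]^d$ bounded by $B$, set to zero outside the cube, and let $\cG=\bigcup_B\cG_B$. The data $\DD=(X_1,\dots,X_n)$ are independent with law $G_0$ and density $g_0\in\cG$. Their empirical measure is $\Pn$.

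{\it Prior and posterior}. Divide the $k$th side of the cube into $J_k$ equal parts, which gives cells $I_j$. A box that is a union of cells is a \emph{block}. The cell probabilities $G(I_j)$ have a Dirichlet prior with parameters $\alpha_j>0$, so their posterior $\Pi(\cdot|\DD)$ is Dirichlet with parameters $\alpha_j+n\Pn(I_j)$. Put $\bar\alpha=\max_j\alpha_j\prod_kJ_k$.

Let $x\in I_{j_0}$, and let $A_{j_1,j_2}$ be the union of the cells $I_j$ with $j_1\preceq j\preceq j_2$. For a signed measure $y$ define
\[
T_x^{(1)}(y)=\min_{j_1\preceq j_0}\max_{j_2\succeq j_0}\frac{y(A_{j_1,j_2})}{|A_{j_1,j_2}|},\qquad
T_x^{(2)}(y)=\max_{j_2\succeq j_0}\min_{j_1\preceq j_0}\frac{y(A_{j_1,j_2})}{|A_{j_1,j_2}|},
\]
and let $T_x^{(3)}$ be their average. The immersion posteriors of \cite{WG} are the posterior laws of the monotone functions $g^{(l)}(x)=T^{(l)}_x(G)$. Note that $g^{(2)}\le g^{(3)}\le g^{(1)}$. All our results hold for each $l\in\{1,2,3\}$, and we often omit the index. Let $F_n(z)=\Pi(g^{(l)}(x)\le z|\DD)$ and $Q_n(s)=\inf\{z:F_n(z)\ge s\}$. The credible interval is
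\[
C_{n,\gamma}(x)=[Q_n(\gamma/2),\,Q_n(1-\gamma/2)].
\]
Several results use the condition
\begin{equation}\label{prior}
n^{-1/3}\min_kJ_k\to\infty,\qquad \bar\alpha=o(\sqrt n),
\end{equation}
which does not involve $g_0$. An example is $J_k=\lceil n^{1/3}\log n\rceil$ with $\alpha_j=1/\prod_kJ_k$.

\section{Exact coverage of pointwise credible intervals}\label{sec:point}

Fix $x_0\in(0,1)^d$. In this section $g_0\in\cG_B$ may change with $n$, with $B$ fixed and $\theta=g_0(x_0)$ bounded away from zero. For a vector $r_n\succ0$ put
\[
\omega_n=\sqrt{\theta/(n|r_n|)},\qquad f_n(t)=\omega_n^{-1}\{g_0(x_0+r_n\circ t)-\theta\}.
\]

\begin{assumption}\label{a:growth}
We have $r_n\to0$ and $\omega_n\to0$. For all $t\in\RR^d$ and all $k$,
\begin{equation}\label{growth}
f_n(t)=O(1),\quad \lim_{s\to\infty}\liminf_nf_n(t-se_k)=\infty,\quad \lim_{s\to\infty}\limsup_nf_n(t+se_k)=-\infty .
\end{equation}
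\end{assumption}

\begin{assumption}\label{a:prior}
$J_kr_{n,k}\to\infty$ for all $k$, and $\bar\alpha=o(n\omega_n)$.
\end{assumption}

The vector $r_n$ need not be known. If $J_k\ge n$ and $\bar\alpha=O(\sqrt n)$, then Assumption~\ref{a:growth} implies Assumption~\ref{a:prior}. By Helly's theorem, every subsequence of $f_n$ has a further subsequence that converges almost everywhere to a finite nonincreasing function.

For a set function $y$ write $\bar y(u,v)=y([-u,v])/|u+v|$, and let
\[
T^{(1)}(y)=\inf_{u\succ0}\sup_{v\succ0}\bar y(u,v),\qquad T^{(2)}(y)=\sup_{v\succ0}\inf_{u\succ0}\bar y(u,v),\qquad T^{(3)}=\tfrac12(T^{(1)}+T^{(2)}).
\]

\begin{theorem}\label{t:limit}
Let Assumptions \ref{a:growth} and \ref{a:prior} hold, and let $f_n\to f$ almost everywhere. If $H_0,H_1$ are independent white noises, then for every $z\in\RR$,
\[
\Pi\big(\omega_n^{-1}(g^{(l)}(x_0)-\theta)\le z\,\big|\,\DD\big)\rightsquigarrow \P\big(T^{(l)}(f+H_0+H_1)\le z\,\big|\,H_0\big).
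\]
\end{theorem}

Theorem 4.1 of \cite{WG} corresponds to a fixed $g_0$ and a polynomial $f$, with the factor $\sqrt\theta$ moved into $\omega_n$. The limit now depends on an unknown function $f$, so it cannot be tabulated. We calibrate it from the data under one more condition.

\begin{assumption}\label{a:odd}
$f_n(t)+f_n(-t)\to0$ for almost every $t$.
\end{assumption}

Let $A'$ denote the mirror image of $A$ through the center of the cell containing $x_0$. On the largest block that equals its mirror image, define the odd and even parts of a signed measure by
\[
y^{o}(A)=\tfrac12\{y(A)-y(A')\},\qquad y^{e}(A)=\tfrac12\{y(A)+y(A')\}.
\]
Let $\tilde T$ be the map $T^{(l)}_{x_0}$ computed within that block. For two independent posterior draws $G_1,G_2$ put
\begin{equation}\label{Zhat}
\hat Z_n=\Pi\Big(\tilde T\big(\Pn^{o}+(G_1-\Pn)^{e}+(G_2-\Pn)\big)\le0\,\Big|\,\DD,G_1\Big).
\end{equation}
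Let $\hat F_n$ be the distribution function of $\hat Z_n$ given $\DD$, and $\hat q_n$ its quantile function. The calibrated credible interval is
\[
\hat C_{n,\gamma}=\big[Q_n(\hat q_n(\gamma/2)),\,Q_n(\hat q_n(1-\gamma/2))\big].
\]
It can be evaluated by two nested layers of Dirichlet sampling. Adjusting a level through a second layer of resampling is the prepivoting idea of \cite{Beran}. The reflection in \eqref{Zhat} is what makes it work here, although $f$ is never estimated consistently.

\begin{theorem}\label{t:exact}
Under Assumptions \ref{a:growth}--\ref{a:odd}, for all $s,\gamma\in(0,1)$,
\[
\P_0\big(\theta\le Q_n(\hat q_n(s))\big)\to s,\qquad \P_0(\theta\in\hat C_{n,\gamma})\to1-\gamma,\qquad |\hat C_{n,\gamma}|=O_{\P}(\omega_n).
\]
\end{theorem}

The smoothness assumption of \cite{WG} requires that the first nonzero derivative at $x_0$ along the $k$th axis have a finite order $\eta_k$. It also requires that the Taylor polynomial formed from the monomials $t^m$ with $\sum_km_k/\eta_k\le1$ approximate $g_0(x_0+t)$ up to $o(\sum_k|t_k|^{\eta_k})$.

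\begin{corollary}\label{c:smooth}
Let \eqref{prior} hold and let $g_0\in\cG$ be fixed. Suppose that $g_0$ satisfies this smoothness assumption for some $\eta$, or that it is differentiable at $x_0$ with nonzero partial derivatives, in which case put $\eta=\one$. Then $\hat C_{n,\gamma}$ has limiting coverage $1-\gamma$ and length $O_\P(n^{-1/(2+\sum_k1/\eta_k)})$.
\end{corollary}

Monotone functions are differentiable almost everywhere \cite{CC}. So, for every $g_0\in\cG$, the coverage is exact at almost every point where no partial derivative vanishes. Theorem~\ref{t:exact} also covers the increments $-\sum_k\mathrm{sgn}(t_k)|t_k|^{\eta_k}$ for any real $\eta_k>0$. It does not require $f_n$ to converge. For $d=1$, say, it holds for the increments $-a_nt-t^3$ with any bounded $a_n\ge0$, and thus uniformly across the transition between two orders of flatness.

No method can dispense with a condition such as Assumption~\ref{a:odd}.

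\begin{proposition}\label{p:imp}
Let $\gamma<1/2$. No sequence of intervals has limiting coverage exactly $1-\gamma$ and length $O_\P(\omega_n)$ for every sequence of densities satisfying Assumption~\ref{a:growth}.
\end{proposition}

\section{Coverage and length for arbitrary monotone densities}\label{sec:all}

We now impose no local condition. The density may have flat pieces of any shape, dense jumps or a singular derivative. A guarantee for $C_{n,\gamma}(x)$ at every point is then impossible: the proof below shows that, even for the uniform density, the coverage is arbitrarily small near a corner of the cube. We therefore consider the noncoverage at a new observation,
\[
R_n(\gamma,g_0)=\int\P_0\big(g_0(x)\notin C_{n,\gamma}(x)\big)\,g_0(x)\,dx .
\]

\begin{theorem}\label{t:all}
Let \eqref{prior} hold. There are $c,C>0$, depending only on $d$, such that for all $B\ge1$ and $\gamma\in(0,1/2]$,
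\[
e^{-C(\log(1/\gamma))^{1/d}}\le\liminf_{n\to\infty}\sup_{g_0\in\cG_B}R_n(\gamma,g_0)\le\limsup_{n\to\infty}\sup_{g_0\in\cG_B}R_n(\gamma,g_0)\le Ce^{-c(\log(1/\gamma))^{1/d}}.
\]
The lower bound holds at the uniform density.
\end{theorem}

Thus an average coverage of $1-\epsilon$, for $\epsilon\le1/2$, is guaranteed at all bounded monotone densities by taking $\log(1/\gamma)=C\log^d(1/\epsilon)$. This order is necessary as $\epsilon\to0$. The constants in the proof are not meant for numerical use. For $d\ge2$ and small $\gamma$ the lower bound exceeds $\gamma$, so the overcoverage reported in \cite{WG} at smooth points does not extend to the whole class.

To judge the length we use the local modulus of continuity \cite{DL,CLX},
\[
\Delta_n(g_0,x)=\sup\Big\{|g(x)-g_0(x)|:\ g\in\cG,\ \int(\sqrt g-\sqrt{g_0})^2\le\frac1{4n}\Big\}.
\]
For each such $g$, the laws of the sample under $g$ and $g_0$ are within $1/2$ in total variation. Hence any interval with coverage $1-\gamma$ at $x$ over $\cG$ has length at least $\Delta_n(g_0,x)$ with $\P_0$-probability at least $1/2-2\gamma$.

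\begin{theorem}\label{t:length}
Under \eqref{prior}, for every $B\ge1$,
\[
\lim_{L\to\infty}\limsup_{n\to\infty}\sup_{g_0\in\cG_B}\int\E_0\Pi\big(|g^{(l)}(x)-g_0(x)|>L\Delta_n(g_0,x)\,\big|\,\DD\big)\,g_0(x)\,dx=0 .
\]
For each $\gamma\in(0,1)$, the same holds with $\E_0\Pi(\cdots)$ replaced by $\P_0(|C_{n,\gamma}(x)|>L\Delta_n(g_0,x))$.
\end{theorem}

\section{Proofs}\label{sec:proofs}

For a box $A=[-u,v]$ with $u,v\succeq0$ put $w(A)=\prod_k(1+u_k+v_k)$. For a function $h$ on these boxes let $\|h\|=\sup_A|h(A)|/w(A)$. Let $\cH$ be the space of those $h$ that are continuous in $(u,v)$ and satisfy $h(A)/w(A)\to0$ as $w(A)\to\infty$. The first lemma is used in all four theorems.

\begin{lemma}\label{l:noise}
Let $g_0\in\cG_B$, $z_n\in[0,1]^d$, $r_n\in(0,1]^d$ and $\theta\le B$ depend on $n$, with $\theta$ bounded away from zero. Suppose that
\[
\omega_n=\sqrt{\theta/(n|r_n|)}\to0,\quad\bar\alpha=o(n\omega_n),\quad\theta|r_n|\to\rho,\quad g_0(z_n+r_n\circ t)/\theta\to p(t)\ \text{a.e.}
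\]
Let $G_1,G_2,\dots$ be independent posterior draws, and write $A_n=z_n+r_n\circ A$. There are processes $H_{n,i}$ such that, whenever $A_n$ is a block,
\[
H_{n,0}(A)=\frac{(\Pn-G_0)(A_n)}{\omega_n|r_n|},\qquad H_{n,i}(A)=\frac{(G_i-\Pn)(A_n)}{\omega_n|r_n|}\quad(i\ge1).
\]
Any finite number of them converge jointly in law, for the norm $\|\cdot\|$, to independent centered Gaussian elements $H_i$ of $\cH$ with covariance $p(A\cap A')-\rho\,p(A)p(A')$. Also $\E\|H_i\|\le C\|p\|_\infty^{1/2}$.
\end{lemma}

\begin{proof}
Let $\Gamma(I_j)$ be independent $\mathrm{Gamma}(\alpha_j,1)$ variables and $\varepsilon_i$ independent standard exponential variables. On blocks we may write $G_1=(\Gamma+\sum_i\varepsilon_i\delta_{X_i})/S$, where $S$ is the total mass of the numerator. Since $\sum_j\alpha_j\le\bar\alpha=o(n)$, we have $S/n\to1$ in probability. With $\xi_i(A)=\{\Ind_{A_n}(X_i)-G_0(A_n)\}/(n\omega_n|r_n|)$,
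\begin{equation}\label{decomp}
\frac{(G_1-G_0)(A_n)}{\omega_n|r_n|}=\frac nS\Big\{\sum_i\varepsilon_i\xi_i(A)+\frac{\Gamma(A_n)-G_0(A_n)\Gamma([0,1]^d)}{n\omega_n|r_n|}\Big\}.
\end{equation}

Consider $\sum_i\xi_i$, $\sum_i(\varepsilon_i-1)\xi_i$, and the analogues of the latter for the other draws. They are uncorrelated, and their covariances tend to the stated one. As $n\omega_n|r_n|=\theta/\omega_n\to\infty$, Lindeberg's theorem gives finite-dimensional convergence. The rescaled densities are uniformly bounded, so the boxes in a fixed bounded set can be covered by $O(\epsilon^{-4d})$ brackets of size $\epsilon$. Theorem 2.11.9 of \cite{VW} then gives tightness over these boxes.

The boxes with $2^m\preceq\one+u+v\prec2^{m+\one}$ have $w\ge|2^m|$ and lie in one box of volume $4^d|2^m|$. By Lemma~\ref{l:max}, the expected weighted supremum of each process over them is $O(|2^m|^{-1/2})$, uniformly in $n$. This is summable over $m\succeq0$, which gives convergence in $\|\cdot\|$. The same estimate for the limit gives $H_i\in\cH$ and the bound on $\E\|H_i\|$.

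For the last term in \eqref{decomp}, note that $\E\Gamma(A_n)\le\bar\alpha|r_n||A|$ and $G_0(A_n)\le B|r_n||A|$. Applying the same dyadic bound to $\Gamma-\E\Gamma$, we find that the weighted supremum of this term over blocks is $O_\P(\bar\alpha/(n\omega_n)+\sqrt{\bar\alpha/n})=o_\P(1)$. It remains to put $H_{n,0}=\sum_i\xi_i$ and, when $A_n$ is not a block, $H_{n,1}(A)=\sum_i(\varepsilon_i-1)\xi_i(A)$, and likewise for the other draws.
\end{proof}

As in \cite{HZ}, we next exclude very long and very thin blocks. Thin blocks are handled here by a zero-one law. Let $v^k(s)$ be the vector $\one$ with its $k$th entry replaced by $s$. Call $h\in\cH$ \emph{rough} if, for all $k$ and $R$,
\[
\sup_{0<s\le1}\ \inf_{u\in[0,R]^d,\,u_k=0}\bar h(u,v^k(s))=\infty,\qquad
\inf_{0<s\le1}\ \sup_{u\in[0,R]^d,\,u_k=0}\bar h(v^k(s),u)=-\infty .
\]
A white noise $H$ is almost surely rough. To see this, consider the event that $H([-u,v^k(s)])\ge\sqrt s$ for all these $u$. By scaling, its probability does not depend on $s$. It is positive, by a Cameron--Martin shift along a large multiple of $\Ind_{[0,1]^d}$. So with positive probability the event occurs for infinitely many $s=1/i$. This is a tail event for the independent noises in the slabs $\{1/(i+1)<t_k\le1/i\}$, and hence has probability one. The second condition follows by symmetry.

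\begin{lemma}\label{l:cont}
Let $f_n$ be nonincreasing on a box $D_n$ that eventually contains each compact set. Suppose that \eqref{growth} holds and $f_n\to f$ a.e. Let $U_n,V_n\subset[0,\infty)^d$ be finite sets whose distances from each point of $[0,\infty)^d$ tend to zero, with $u+v\succ0$ and $[-u,v]\subset D_n$ on $U_n\times V_n$. If $\|h_n-h\|\to0$ and $h$ is rough, then
\[
\min_{u\in U_n}\max_{v\in V_n}(\bar f_n+\bar h_n)(u,v)\to T^{(1)}(f+h),\qquad \max_{v\in V_n}\min_{u\in U_n}(\bar f_n+\bar h_n)(u,v)\to T^{(2)}(f+h).
\]
The limits are finite. For all large $R$ they are unchanged if $u,v$ are restricted to $(0,R]^d$.
\end{lemma}

\begin{proof}
Put $Y_n=\bar f_n+\bar h_n$ and $Y=\bar f+\bar h$. On $\{u+v\succ0\}$ the function $Y$ is continuous and $Y_n\to Y$ locally uniformly. Given $R$ and $L$, there is $R'$ such that for large $n$, and boxes within $D_n$,
\begin{equation}\label{far}
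Y_n(u,v)\ge L\ \text{ and }\ Y_n(v,u)\le-L\qquad\text{if } v\in[1/R,R]^d,\ \max_ku_k\ge R'.
\end{equation}
Indeed, $|\bar h_n|\le(1+R)^d\|h_n\|$ there. Also $f_n\ge f_n(R\one)$ on $[-u,v]$, and $f_n\ge f_n(R\one-se_k)$ on a fraction at least $1-s/u_k$ of this box. So \eqref{growth} gives the first inequality, and the second is symmetric. In the limit, \eqref{far} holds for $Y$ too. This step does not use roughness.

By \eqref{far}, for $u$ in a compact subset of $(0,\infty)^d$ only bounded $v$ matter in $S_n(u)=\max_{v\in V_n}Y_n(u,v)$. So $S_n$ converges uniformly on such sets to the continuous function $S(u)=\sup_vY(u,v)$. Put $L=S(\one)+2$. Taking $v$ near $\one$ in \eqref{far}, we get $S_n(u)\ge L$ whenever $\max_ku_k\ge R_1$, say. Since $h$ is rough and $f$ is locally bounded, for each $k$ there is $s$ with $Y(u,v^k(s))>L$ for all $u\in[0,R_1]^d$ with $u_k=0$. By continuity this persists for small $u_k$. Hence, outside a compact subset of $(0,\infty)^d$, both $S$ and eventually $S_n$ are at least $S(\one)+1$. It follows that $\min_{U_n}S_n\to\inf S$.

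Only bounded $v$ were used in these bounds, which gives the last assertion. The max-min case is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:limit}]
Lemma~\ref{l:noise} applies with $z_n=x_0$, $p=1$ and $\rho=0$, so the $H_i$ are white noises. The variable $Y_{n,i}=\omega_n^{-1}(T_{x_0}(G_i)-\theta)$ is the block operation applied to $f_n+H_{n,0}+H_{n,i}$. By Lemma~\ref{l:cont} and the extended continuous mapping theorem, the $Y_{n,i}$ converge jointly to $Y_i=T(f+H_0+H_i)$.

The law of $Y_i$ has no atoms. Indeed, let $T_R$ be $T$ with $u,v\in(0,R]^d$. Adding $a\Ind_{[-R,R]^d}$ to the argument adds $a$ to $T_R$. The average of the noise over $[-R,R]^d$ is normal and independent of the residual noise, so $T_R(f+H_0+H_i)$ has a density. It equals $Y_i$ with probability tending to one as $R\to\infty$.

The $b$th moment of the posterior probability in the theorem is $\P(Y_{n,1}\le z,\dots,Y_{n,b}\le z)$. This tends to the $b$th moment of $\P(Y_1\le z|H_0)$. The variables are bounded, so weak convergence follows.
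\end{proof}

\begin{proof}[Proof of Theorem \ref{t:exact}]
By passing to subsequences we may assume that $f_n\to f$ a.e., where $f$ is odd. For $h\in\cH$ define $\Psi(h)=\P(T(f+h+H)\le0)$, with $H$ a white noise. Odd and even parts of limit processes refer to the reflection $t\mapsto-t$. The two parts of a white noise are independent. Let $Z_n=F_n(\theta)$, and let $\hat Z_{n,1},\dots,\hat Z_{n,b}$ be copies of $\hat Z_n$ that are independent given $\DD$.

\emph{Step 1: joint convergence.} In rescaled coordinates the mirror map is $t\mapsto2c_n-t$, with $c_n\to0$. The mean of $\Pn^o$ becomes $\{f_n(t)-f_n(2c_n-t)\}/2$. This function is nonincreasing and satisfies \eqref{growth}. It tends to $f$ a.e., because monotone functions converge continuously at continuity points of their limit. For $h\in\cH$ the ratio $h/w$ is uniformly continuous, so the shift $2c_n$ does not affect the limits of the noise terms. By Lemmas \ref{l:noise} and \ref{l:cont}, the statistic in \eqref{Zhat}, divided by $\omega_n$, converges to $T(f+H_0^o+H_1^e+H_2)$, which has the atomless law of $Y_1$. This holds jointly for any finite family of draws, together with the $Y_{n,i}$. Writing mixed moments as probabilities, as in the previous proof, we get
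\begin{equation}\label{joint}
(Z_n,\hat Z_{n,1},\dots,\hat Z_{n,b})\rightsquigarrow\big(\Psi(H_0^o+H_i^e)\big)_{i=0,\dots,b}.
\end{equation}
Given $H_0^o$, the variables on the right are independent and identically distributed.

\emph{Step 2: their conditional law has no atoms.} Take a bounded, continuous, even function $\phi>0$ with $\int\phi^2=1$. Write $H_0=H^\perp+\xi\phi$, where $\xi=\int\phi\,dH_0$ is standard normal and independent of $H^\perp$. Then $H_0^o$ is a function of $H^\perp$. By Lemma~\ref{l:gauss}(a), the map $s\mapsto\Psi(h+s\phi)$ is analytic. For $y=f+h+H$, \eqref{far} shows that $\bar y(u,\one)\to\infty$ as $\max_ku_k\to\infty$. Therefore
\[
T(y+s\phi)\ge\inf_u\{\bar y(u,\one)+s\bar\phi(u,\one)\}\to\infty\qquad\text{as }s\to\infty.
\]
Likewise $T(y+s\phi)\to-\infty$ as $s\to-\infty$. So the analytic map is not constant, and its level sets are countable. Thus $\Psi(H_0)$ has no atoms given $H^\perp$, and hence none given $H_0^o$.

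\emph{Step 3: conclusion.} The limit in \eqref{joint} is exchangeable and has no ties. So the average $b^{-1}\sum_i\Ind\{\hat Z_{n,i}\le Z_n\}$ converges in law to the uniform distribution on $\{0,1/b,\dots,1\}$. Its mean squared distance from $\hat F_n(Z_n)$ is at most $1/b$. Letting $b\to\infty$, we see that $\hat F_n(Z_n)$ is asymptotically uniform on $(0,1)$. By the definition of quantiles,
\[
\P_0\big(\theta<Q_n(\hat q_n(s))\big)=\P_0\big(Z_n<\hat q_n(s)\big)=\P_0\big(\hat F_n(Z_n)<s\big)\to s .
\]
The same argument applies with $Z_n=F_n(\theta-\omega_n/n)$, so the event $\theta=Q_n(\hat q_n(s))$ has vanishing probability. This proves both coverage statements.

The limit law of $\hat Z_n$ has no mass at $0$ or $1$. By Markov's inequality, $\hat q_n(s)$ therefore stays away from $0$ and $1$ in probability. As $Y_{n,1}$ is tight, $Q_n(\hat q_n(s))=\theta+O_\P(\omega_n)$.
\end{proof}

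\begin{proof}[Proof of Corollary \ref{c:smooth}]
By Lemma 1 of \cite{HZ}, monotonicity forces every $\eta_k$ to be odd and every Taylor coefficient with $0<\sum_km_k/\eta_k<1$ to vanish. Also $\theta>0$, since $g_0$ takes values below $\theta$. Take $r_{n,k}=n^{-1/\{\eta_k(2+\sum_j1/\eta_j)\}}$. This is at least $n^{-1/3}$, so \eqref{prior} implies Assumption~\ref{a:prior}. The functions $f_n$ converge to a polynomial whose monomials satisfy $\sum_km_k/\eta_k=1$. Its leading term in $t_k$ is a negative constant times $t_k^{\eta_k}$, which gives \eqref{growth}. Multiplying $\sum_km_k/\eta_k=1$ by the odd number $\prod_k\eta_k$ shows that $\sum_km_k$ is odd. So Assumption~\ref{a:odd} holds. In the differentiable case the limit is linear and the same conclusions hold.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:imp}]
Suppose that such intervals $C_n$ exist. Let $g_0$ be a positive affine density with negative slopes, and let $r_n=n^{-1/(d+2)}\one$. Let $\mathcal D$ be the space of smooth compactly supported functions with integral zero. For $h\in\mathcal D$, let $\P_{n,h}$ be the law of a sample from $g_0+\omega_nh(n^{1/(d+2)}(\cdot-x_0))$. A second-order expansion shows that the log likelihood ratios against $\P_{n,0}$ converge jointly to $\int h\,dH-\|h\|_2^2/2$, with $H$ a white noise.

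Fix $L>0$. By Prohorov's theorem and Le Cam's third lemma, along a subsequence
\[
\P_{n,h}(\theta+L\omega_n\in C_n)\to\E\varphi(H+h)\qquad\text{for all }h\in\mathcal D,
\]
where $\varphi$ takes values in $[0,1]$. Choose $h_L\in\mathcal D$ with $h_L(0)=L$ and a gradient so small that the perturbed density keeps strictly negative slopes. Let $h\in\mathcal D$ have $h(0)=0$. For small $|s|$, the perturbation $h_L+sh$ gives monotone densities that satisfy Assumption~\ref{a:growth} and equal $\theta+L\omega_n$ at $x_0$. So $\E\varphi(H+h_L+sh)=1-\gamma$ for small $|s|$, and by analyticity for all $s$. Such $h$ are dense in $L_2(\RR^d)$, so Lemma~\ref{l:gauss}(a) gives $\E\varphi(H)=1-\gamma$. Under $g_0$, therefore, $\limsup_n\P_0(|C_n|\ge L\omega_n)\ge1-2\gamma$ for every $L$. This is a contradiction.
\end{proof}

The results of Section~\ref{sec:all} rest on two geometric lemmas. Let $\Omega\subset\RR^{1+d}$, with coordinates numbered $0,\dots,d$, be \emph{order-convex}: it contains $[\zeta,\zeta']$ whenever it contains $\zeta\preceq\zeta'$. Suppose that it has finite measure and bounded axis-parallel sections. The section through $\zeta$ in direction $k$ is an interval. Let $\ell_k^-(\zeta)$ and $\ell_k^+(\zeta)$ be the distances from $\zeta$ to its lower and upper ends, and put
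\[
\ell_k=\ell_k^-+\ell_k^+,\qquad\beta_k=\ell_k/\min(\ell_k^-,\ell_k^+),\qquad\beta=\max_{0\le k\le d}\beta_k .
\]
If $\zeta\preceq\zeta'$ lie in $\Omega$ and $\zeta-se_k\in\Omega$ with $s\ge0$, then $\zeta'-se_k\in\Omega$. So $\ell_k^-$ is nondecreasing on $\Omega$, and similarly $\ell_k^+$ is nonincreasing. Consequently
\begin{equation}\label{key}
\ell_k(\zeta')\ge\ell_k(\zeta)/\beta(\zeta)\qquad\text{if }\zeta,\zeta'\in\Omega\text{ are comparable}.
\end{equation}
Order-convex sets are Lebesgue measurable, and hence so are these functions. By Fubini's theorem $\beta<\infty$ a.e., and we ignore the exceptional points.

Define $\pi^+(\zeta)$ by moving halfway to the upper end of the current section, successively in the directions $1,\dots,d$. Define $\pi^-(\zeta)$ in the same way with lower ends. Put $\beta_*=\max(\beta,\beta\circ\pi^+,\beta\circ\pi^-)$.

\begin{lemma}\label{l:convex}
Let $\nu\ge0$ be bounded and measurable on $\Omega$, with $\nu(\zeta)\le e^2\{\beta(\zeta)\beta(\zeta')\}^{1/10}\nu(\zeta')$ for comparable $\zeta,\zeta'$. Then $\int\nu\beta_*^{1/5}\le C\int\nu$.
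\end{lemma}

\begin{proof}
On a section $I$ in direction $k$ we have $\sup_I\nu\beta^{-1/10}\le e^2\inf_I\nu\beta^{1/10}$ and $\int_I\beta_k^{1/2}=2\sqrt2|I|$. Hence $\int_I\nu\beta^{-1/10}\beta_k^{1/2}\le C\int_I\nu\beta^{1/10}$. Integrate over the sections, sum over $k$ and apply H\"older's inequality:
\[
\int\nu\beta^{2/5}\le C\int\nu\beta^{1/10}\le C\Big(\int\nu\beta^{2/5}\Big)^{1/4}\Big(\int\nu\Big)^{3/4}.
\]
The left side is finite because $\nu$ is bounded. So $\int\nu\beta^{2/5}\le C\int\nu$.

Let $\pi$ be $\pi^+$ or $\pi^-$. Each of its $d$ steps is affine with slope $1/2$ on every section, so the image of Lebesgue measure under $\pi$ is at most $2^d$ times Lebesgue measure. The points $\zeta$ and $\pi(\zeta)$ are comparable. Where $\beta_*=\beta\circ\pi$, the hypothesis thus gives $\nu\beta_*^{1/5}\le e^2(\nu\beta^{2/5})\circ\pi$. Integration completes the proof.
\end{proof}

We need to bound $\beta_*$ at the scale where bias and noise balance, and this scale changes from point to point. A union bound over scales would cost a factor $\log n$. The weight $\nu$ lets us avoid it.

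\begin{lemma}\label{l:typical}
Let $K\ge16$ and $B\ge1$. There are $c_*>0$ and $n_*$, depending on $d,B,K$, with the following property. For $n\ge n_*$ and $g_0\in\cG_B$ there is a set $\mathcal X$ with $G_0(\mathcal X)\ge1-CK^{-1/10}$. Each $x\in\mathcal X$ has $\theta=g_0(x)\ge1/K$, and admits a number $0<\delta\le n^{-1/(d+2)}/c_*$ and points $x^\pm=x\pm v^\pm\in[0,1]^d$, with $v^\pm\succeq c_*n^{-1/3}\one$, such that
\begin{itemize}
\item[{\rm(i)}] $K^{-6d}\le\delta\sqrt{n\theta|v^\pm|}\le K^{-3d}$;
\item[{\rm(ii)}] $\theta e^{-\delta}\le g_0(x^+)\le g_0(x^-)\le\theta e^\delta$;
\item[{\rm(iii)}] $g_0\ge\theta e^{\delta/K}$ on $[0,x^+]\setminus[x^+-2Kv^+,x^+]$, and $g_0\le\theta e^{-\delta/K}$ on $[x^-,\one]\setminus[x^-,x^-+2Kv^-]$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $N=nK^{8d}$. For integers $i\ge0$, the set
\[
\Omega_i=\{(\tau,x)\in\RR\times[0,1]^d:0\le\log g_0(x)-\tau<2^{-i}\}
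\]
is order-convex, since $\log g_0(x)-\tau$ is nonincreasing in all its variables. At comparable points of $\Omega_i$ the values of $g_0$ differ by a factor at most $e$. On $\Omega_i$ define
\[
V_i=Ng_0(x)4^{-i}\prod_{k=1}^d\ell_k,\qquad w_i=\min(V_i,1/V_i)^{1/(10d)} .
\]
By \eqref{key}, the function $\nu=2^ig_0w_i$ satisfies the hypothesis of Lemma~\ref{l:convex}.

Let $X\sim G_0$, and let $U$ be independent and uniform on $[0,1]$. Let $\tau_i$ be the largest element of $U+2^{-i}\mathbb Z$ not exceeding $\log g_0(X)$. Then $\zeta_i=(\tau_i,X)$ has density $2^ig_0$ on $\Omega_i$. From now on $V_i$ and $w_i$ are evaluated at $\zeta_i$, and functions of $\zeta_i$ refer to $\Omega_i$. For $k\ge1$, the section through $X$ at level $i+1$ is the section at level $i$ intersected with a half-line containing $X$. Hence
\[
V_i/\{4\beta(\zeta_i)^d\}\le V_{i+1}\le V_i/4 .
\]
The second inequality gives $\sum_iw_i\le C$. On the event $V_0\ge1$, let $\sigma$ be the last $i$ with $V_i\ge1$. The first inequality gives $1\le V_\sigma\le4\beta(\zeta_\sigma)^d$, so $w_\sigma\ge\frac12\beta(\zeta_\sigma)^{-1/10}$. By Lemma~\ref{l:convex},
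\begin{equation}\label{moment}
\E\big[\beta_*(\zeta_\sigma)^{1/10};V_0\ge1\big]\le2\sum_i\E\big[w_i\beta_*(\zeta_i)^{1/5}\big]\le C\sum_i\E w_i\le C .
\end{equation}

Next we locate $\sigma$. We have $\P(g_0(X)<1/K)\le1/K$. Given $U$, an axis-parallel line contains at most $2+2^i\log(BK)$ sections of level $i$ that meet $\{g_0\ge1/K\}$. With $c_1=1/\{BK(2+\log(BK))\}$, Fubini's theorem gives
\[
\P\big(\ell_k(\zeta_i)\le c_12^{-i},\ g_0(X)\ge1/K\big)\le1/K,\qquad k=1,\dots,d.
\]
We use this at two levels: the largest $i_1$ with $Nc_1^d2^{-i_1(d+2)}\ge K$, which is nonnegative for large $n$, and $i_2=\lceil\frac13\log_2N\rceil$. Outside an event of probability at most $(2d+1)/K$ we get $V_{i_1}\ge1$, so $\sigma$ is defined and $\sigma\ge i_1$. If $\sigma\le i_2$, then $\ell_k(\zeta_\sigma)\ge c_12^{-i_2}$. If $\sigma>i_2$, then $\ell_k(\zeta_\sigma)\ge4^\sigma/(NB)\ge N^{-1/3}/B$, because $V_\sigma\ge1$ and all sections have length at most one. By \eqref{moment}, we also have $\beta_*(\zeta_\sigma)\le K$ outside a further event of probability at most $CK^{-1/10}$.

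Let $\mathcal X$ be the set of $x$ for which all this holds with positive probability given $X=x$. For $x\in\mathcal X$, fix such a value of $U$. Put $\delta=2^{-\sigma}$, and let $x^\pm$ be the spatial part of $\pi^\pm(\zeta_\sigma)$. The monotonicity of $\ell_k^\pm$ and \eqref{key} give
\[
\frac{\ell_k(\zeta_\sigma)}{2K^2}\le\frac{\ell_k(\pi^\pm(\zeta_\sigma))}{2K}\le v_k^\pm\le\ell_k(\zeta_\sigma).
\]
The stated bounds on $\delta$ and $v^\pm$ follow. So does $(2K^2)^{-d}\le N\theta\delta^2|v^\pm|\le4K^d$, which implies (i). The three points $x,x^+,x^-$ lie in the band $\{\tau_\sigma\le\log g_0<\tau_\sigma+\delta\}$, which gives (ii).

If $y\preceq x^+$ lies in the band, order-convexity gives $x_k^+-y_k\le\ell_k(\pi^+(\zeta_\sigma))\le2Kv_k^+$. At any other $y\in[0,x^+]$ we have $\log g_0(y)\ge\tau_\sigma+\delta$. This is at least $\log\theta+\delta/K$, because $\beta_0(\zeta_\sigma)\le K$. The second half of (iii) is symmetric.
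\end{proof}

\begin{proof}[Proof of Theorem \ref{t:all}, upper bound]
Fix $K\ge16$. Take any sequence $g_0\in\cG_B$ and any sequence of points $x\in\mathcal X$, with the notation of Lemma~\ref{l:typical}. Put $Z_n^+=\Pi(g^{(2)}(x)>\theta|\DD)$. We show that
\begin{equation}\label{goal}
\limsup_n\P_0(Z_n^+\le\gamma)\le16\gamma^{1/8}\exp(C\log^dK).
\end{equation}
In doing so we may pass to subsequences freely.

\emph{Step 1: the drift.} Let $z_n$ be a grid vertex nearest to $x+v^+/2$, and put $r_n=z_n-x$ and $\omega_n=\sqrt{\theta/(n|r_n|)}$. By \eqref{prior}, $r_{n,k}/v_k^+\to1/2$. So for large $n$, by (i),
\begin{equation}\label{scale}
K^{-7d}\le\theta\delta/\omega_n\le K^{-3d}.
\end{equation}
In particular $\omega_n\to0$, and $n\omega_n\ge\sqrt{n/K}$. By Helly's theorem, Lemma~\ref{l:noise} applies along a subsequence, with some $\rho$ and some $p\le BK$.

The blocks that contain $x$ and have upper corner $z_n$ are of the form $A_n(t)=[z_n-r_n\circ t,z_n]$ with $t\succeq\one$. With the minimum taken over these blocks, the $i$th posterior draw satisfies
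\begin{equation}\label{lower}
\frac{T_x^{(2)}(G_i)-\theta}{\omega_n}\ge\min_t\frac{D_n(t)+(H_{n,0}+H_{n,i})([-t,0])}{|t|},\qquad D_n(t)=\frac{1}{\omega_n|r_n|}\int_{A_n(t)}(g_0-\theta).
\end{equation}
By (ii) and (iii), on $[0,x^+]$ we have
\begin{equation}\label{pointwise}
g_0/\theta-1\ge\delta/(2K)-2\delta\,\Ind_{[x^+-2Kv^+,x^+]} .
\end{equation}
Together with \eqref{scale}, this gives for large $n$
\begin{equation}\label{drift}
D_n(t)\ge\frac{\theta\delta}{\omega_n}\Big\{\frac{|t|}{2K}-2(5K)^d\Big\}\ge K^{-9d}|t|-1 .
\end{equation}

\emph{Step 2: passage to the limit.} Let $\cF=\{t\succeq0:p=1\text{ a.e. on }[-t,0]\}$. This set is closed and contains $[0,t]$ together with $t$. By (ii), $p=1$ a.e. on $[-\one,\one]$, so $\one\in\cF$. Fatou's lemma gives $\rho\int p\le1$. Hence $\rho=0$ or $\rho(|\cF|+1)\le1$. Let
\[
\mathcal E=\{h\in\cH:h([-t,0])+K^{-9d}|t|>1\text{ for all }t\in\cF,\ t\succeq\one\}.
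\]
Suppose that $\|h_n-h\|\to0$ with $h\in\mathcal E$. We claim that eventually $D_n(t)+h_n([-t,0])>0$ for all the blocks in \eqref{lower}. Otherwise there is a subsequence of violating points $t_n$ of one of three kinds.
\begin{itemize}
\item If $|t_n|\to\infty$, then $h_n([-t_n,0])=o(|t_n|)$, which contradicts \eqref{drift}.
\item If $t_n\to t\in\cF$, then \eqref{drift} contradicts $h\in\mathcal E$.
\item If $t_n\to t\notin\cF$, then $p\ge1$ a.e. on $[-t,0]$ by (ii), so $\int_{[-t,0]}(p-1)>0$. Since $\theta/\omega_n\to\infty$, we get $D_n(t_n)\to\infty$, again a contradiction.
\end{itemize}
Put $Z=\P(H_0+H_1\in\mathcal E|H_0)$. Apply the claim to $b$ posterior draws. The almost sure representation theorem and Fatou's lemma give
\[
\limsup_n\E_0(1-Z_n^+)^b\le\E(1-Z)^b .
\]

\emph{Step 3: the Gaussian bound.} On $\cF$, the process $(H_0+H_1)([-t,0])/\sqrt2$ has covariance $|s\wedge t|-\rho|s||t|$. Lemma~\ref{l:persist}, with $M=\lceil9d\log_2K\rceil+1$, gives $q=\E Z\ge\exp(-C\log^dK)$. By Lemma~\ref{l:gauss}(d),
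\[
\sqrt\gamma\ge\P(Z\le\sqrt\gamma,\ H_0+H_1\in\mathcal E)\ge\{q\,\P(Z\le\sqrt\gamma)\}^4 .
\]
Take $b=\lceil1/\gamma\rceil$, so that $(1-\gamma)^b\ge1/8$ and $(1-\sqrt\gamma)^b\le\sqrt\gamma$. Markov's inequality gives
\[
\limsup_n\P_0(Z_n^+\le\gamma)\le8\,\E(1-Z)^b\le8(\gamma^{1/8}/q+\sqrt\gamma),
\]
which proves \eqref{goal}.

\emph{Step 4: conclusion.} The same bound holds for $Z_n^-=\Pi(g^{(1)}(x)<\theta|\DD)$. For this, fix the lower corner near $x-v^-/2$ and reverse all signs. The counterpart of \eqref{pointwise} is $1-g_0/\theta\ge\delta/(2K)-2\delta\Ind_{[x^-,x^-+2Kv^-]}$ on $[x^-,\one]$, which follows from (ii) and (iii) when $\delta\le1$.

If $Z_n^+$ and $Z_n^-$ both exceed $\gamma$, then $\theta\in C_{n,\gamma}(x)$ for each of the three maps. The sequences were arbitrary, so
\[
\limsup_n\sup_{g_0\in\cG_B}R_n(\gamma,g_0)\le CK^{-1/10}+32\gamma^{1/8}\exp(C\log^dK).
\]
Choose $\log K=c(\log(1/\gamma))^{1/d}$, with $c$ so small that the last term is at most $32\gamma^{1/16}$. This proves the bound for small $\gamma$. Enlarging $C$ covers the remaining values.
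\end{proof}

\begin{proof}[Proof of Theorem \ref{t:all}, lower bound]
Let $g_0$ be uniform, let $M$ be a large integer, and fix $x\in(1-4^{-M},1)^d$. Apply Lemma~\ref{l:noise} with $z_n=x$ and $r_n=\one$. On blocks containing $x$, the process $\sqrt n(G_1(A)-|A|)$ converges to $\sqrt2H(A)$, where $H(A)=W(A)-|A|W([0,1]^d)$ and $W$ is a white noise.

If $g^{(l)}(x)\ge1$, then $g^{(1)}(x)\ge1$. So for every lower corner there is an upper corner with $G_1(A)\ge|A|$. Use lower corners tending to $\one-2^{-m}$, for $m\in\{1,\dots,M\}^d$, and reflect the cube. By the portmanteau theorem,
\[
\limsup_n\E_0\Pi(g^{(l)}(x)\ge1|\DD)\le\P(S_m\ge0\text{ for all }m),\qquad S_m=|2^m|^{1/2}\sup_{s\in[0,4^{-M}]^d}H([s,2^{-m}]).
\]
The variable $|2^m|^{1/2}H([0,2^{-m}])$ is centered normal with variance at least $1/2$. The set $[0,2^{-m}]\setminus[s,2^{-m}]$ is a disjoint union of $d$ boxes, each within a fixed slab of volume at most $2^{-M}|2^{-m}|$. By Lemma~\ref{l:max}, $S_m$ differs from that normal variable by at most $C2^{-M/2}$ in mean. So $\Xi=\sum_m\max(-S_m,0)$ has $\E\Xi\ge cM^d$ for large $M$.

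Let $\chi=\sum_m|2^m|^{1/2}\Ind_{[0,2^{-m}]}$. Shifting $W$ by $h\in L_2([0,1]^d)$ changes $\Xi$ by at most $\int\chi\,|h-\int h|\le\|\chi\|_2\|h\|_2$, and
\[
\|\chi\|_2^2=\sum_{m,m'}\prod_k2^{-|m_k-m_k'|/2}\le CM^d .
\]
Lemma~\ref{l:gauss}(c) gives $\P(\Xi=0)\le e^{-cM^d}$. Choose $M\le C(\log(1/\gamma))^{1/d}$ so that this is at most $\gamma/4$.

If $1\in C_{n,\gamma}(x)$, then $\Pi(g^{(l)}(x)\ge1|\DD)\ge\gamma/2$. By Markov's inequality, the coverage at $x$ has upper limit at most $1/2$. Fatou's lemma now gives $\liminf_nR_n(\gamma,g_0)\ge4^{-dM}/2$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:length}]
Fix $K\ge16$, and take $x\in\mathcal X$ with $G_0([0,x])\le1-1/K$. Since $G_0([0,x])$ is at most the first marginal distribution function at $x_1$, this restriction removes mass at most $1/K$. Put $s=\delta/K$ and $\tilde g=\max(g_0,\theta e^s\Ind_{[0,x]})$. By parts (iii) and (i) of Lemma~\ref{l:typical},
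\[
\int(\sqrt{\tilde g}-\sqrt{g_0})^2\le\theta s^2(2K)^d|v^+|\le\frac1{16n}.
\]
Normalization at most doubles the $L_2$-distance between the square roots. So $g=\tilde g/\int\tilde g$ is admissible in the definition of $\Delta_n$. Since $\int\tilde g\le1+(e^s-1)(1-1/K)$,
\[
\Delta_n(g_0,x)\ge g(x)-\theta\ge\theta(e^s-1)/(Ke^s)\ge\theta\delta/(2K^2).
\]
By \eqref{scale}, \eqref{lower} and \eqref{drift},
\[
\theta-T_x^{(2)}(G_1)\le2K^{7d+2}\Delta_n(g_0,x)\big(1+2^d\|H_{n,0}+H_{n,1}\|\big).
\]
By Lemma~\ref{l:noise}, every subsequential limit of the last norm has mean at most $C\sqrt{BK}$. The same argument bounds $T_x^{(1)}(G_1)-\theta$. So the iterated limit in the theorem is at most $CK^{-1/10}$, and $K$ is arbitrary. The statement on length follows by Markov's inequality.
\end{proof}

\appendix
\section{Auxiliary results}\label{sec:aux}

The first two lemmas collect known inequalities.

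\begin{lemma}\label{l:max}
For a box $D$, the bound $\E\sup_{A\subset D}\xi(A)^2\le Cv$ holds over boxes $A$ in each of the following cases.
\begin{itemize}
\item[{\rm(a)}] $\xi$ is a white noise with control density $p$, and $v=p(D)$.
\item[{\rm(b)}] $\xi$ has independent centered cell masses, $A$ ranges over blocks, and $v$ is the sum of the variances of the cells in $D$.
\item[{\rm(c)}] $\xi(A)=\sum_i\varepsilon_i\{\Ind_A(X_i)-G_0(A)\}$, where the $\varepsilon_i$ are i.i.d., independent of the data and have $\E\varepsilon_i^2=1$, and $v=nG_0(D)$.
\end{itemize}
\end{lemma}

Parts (a) and (b) follow from Wichura's maximal inequality \cite{Wichura} by inclusion-exclusion. Part (c) follows from Theorem 2.14.1 of \cite{VW}, since boxes form a VC class.

\begin{lemma}\label{l:gauss}
Let $W$ be a white noise and $h\in L_2$. Let $H,H'$ be independent copies of a continuous centered Gaussian process.
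\begin{itemize}
\item[{\rm(a)}] (Cameron--Martin; see \cite{Bog}.) For bounded measurable $\varphi$,
\[
\E\varphi(W+h)=\E\big[\varphi(W)\exp({\textstyle\int} h\,dW-\|h\|_2^2/2)\big].
\]
This is continuous in $h\in L_2$ and analytic along lines. For a symmetric set $\cK$ it gives $\P(W+h\in\cK)\ge e^{-\|h\|_2^2/2}\P(W\in\cK)$.
\item[{\rm(b)}] For closed symmetric convex sets, $\P(H+y\in\cK)\le\P(H\in\cK)$ for every $y$ (Anderson; see \cite{Bog}), and $\P(H\in\bigcap_i\cK_i)\ge\prod_i\P(H\in\cK_i)$ (Royen \cite{Royen}).
\item[{\rm(c)}] (Concentration; see \cite{Bog}.) If $|\Xi(W+h)-\Xi(W)|\le L\|h\|_2$ for all $h$, then for $s>0$ we have $\P(\Xi\le\E\Xi-s)\le e^{-s^2/(2L^2)}$.
\item[{\rm(d)}] (Reverse hypercontractivity \cite{Borell}.) Let $\tilde H=(H+H')/\sqrt2$. For measurable sets $S,S'$,
\[
\P(H\in S,\tilde H\in S')\ge\{\P(H\in S)\P(\tilde H\in S')\}^{1/(1-2^{-1/2})}\ge\{\P(H\in S)\P(\tilde H\in S')\}^{4}.
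\]
\end{itemize}
\end{lemma}

For the Brownian sheet on a cube, the order $M^d$ in the next lemma is known \cite{CKS,LS}. We need it for a pinned sheet on an arbitrary lower set, where the covariances may be negative.

\begin{lemma}\label{l:persist}
Let $\cF\subset[0,\infty)^d$ be closed, contain $\one$, and contain $[0,t]$ together with $t$. Suppose that $\rho=0$ or $0<\rho\le1/(|\cF|+1)$. Let $H$ be a continuous centered Gaussian process on $\cF$ with covariance $|s\wedge t|-\rho|s||t|$. Then for every integer $M\ge1$,
\[
\P\big(H(t)+2^{-M}|t|\ge1\text{ for all }t\in\cF,\ t\succeq\one\big)\ge e^{-CM^d}.
\]
\end{lemma}

\begin{proof}
The event shrinks as $M$ grows, so we may take $M$ large. Let $W$ be a white noise and write $W(t)=W([0,t])$. If $\rho=0$, take $H=W$. Otherwise choose a set $\Omega\supset\cF\cup[-1,0]^d$ of measure $1/\rho$, and take $H(t)=W(t)-\rho|t|W(\Omega)$, which is independent of $W(\Omega)$.

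For integer vectors $m\succeq0$ with $2^m\in\cF$, put $\cF_m=\cF\cap[2^m,2^{m+\one}]$. These sets cover $\{t\in\cF:t\succeq\one\}$. Call $m$ \emph{near} if $\max_km_k\le3M$, and \emph{far} otherwise. Let $\cF'=\cF\cap[0,2^{3M+2}]^d$, and let $L_k(y)$ be the length of the section of $\cF'$ through $y$ in direction $k$. For near $m$ and $t\in\cF_m$ put
\[
s_k(t)=\min\{1,2^{-m_k}(L_k(2^m)-t_k)\},\qquad s(t)=\max_ks_k(t).
\]
For a large constant $a=a(d)$, let $\cK$ be the symmetric convex set of paths $y$ satisfying
\begin{equation}\label{tube}
|y(t)|\le a\big(1+\sqrt{|2^m|s(t)}\big)\ \text{ on near }\cF_m,\qquad|y(t)|\le2^{-M}|t|\ \text{ on far }\cF_m .
\end{equation}

\emph{Step 1: $\P(H\in\cK)\ge e^{-CM^d}$.} By Anderson's inequality it suffices to prove this for $W$. We list symmetric convex events that together imply \eqref{tube}, and multiply their probabilities by Royen's inequality.

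For far $m$ we have $|2^m|\ge2^{3M}$. By Lemma~\ref{l:max}, the condition on $\cF_m$ fails with probability at most $C4^M/|2^m|\le C|2^m|^{-1/3}$. For large $M$, all the far conditions therefore hold together with probability at least $1/2$.

For near $m$ with $4\cdot2^m\in\cF$ we have $s(t)=1$. By Lemma~\ref{l:max}, the condition on $\cF_m$ has probability at least $1/2$ if $a$ is large. There are at most $CM^d$ such $m$.

The remaining near indices number at most $CM^{d-1}$, because each line $m+\mathbb Z\one$ contains at most two of them. Fix one, and put $t_k^*=\min\{L_k(2^m),2^{m_k+1}\}$ and $j_m=\sum_km_k\le3dM$. Every $t\in\cF_m$ satisfies $0\preceq t^*-t\preceq s(t)2^m$. Consider the events
\[
|W(t^*)|\le\frac a2,\qquad\sup_{0\preceq t^*-t\preceq2^{-j}2^m}|W(t^*)-W(t)|\le\frac a2\sqrt{2^{-j}|2^m|},\quad j=0,\dots,j_m .
\]
The first has probability at least $e^{-CM}$. In the others, $[0,t^*]\setminus[0,t]$ is a disjoint union of $d$ boxes, each within a fixed slab of volume at most $2^{d-j}|2^m|$. So each has probability at least $1/2$ if $a$ is large. Given $t\in\cF_m$, take the largest $j\le j_m$ with $s(t)\le2^{-j}$. Either $2^{-j}|2^m|=1$ or $2^{-j}<2s(t)$, and in both cases these events imply \eqref{tube} at $t$. Each remaining index thus contributes a factor $e^{-CM}$, which completes Step 1.

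\emph{Step 2: a shift with integral zero.} Let $\epsilon=2^{-3dM}$ and $\psi(u)=\sqrt{u+\epsilon}-\sqrt\epsilon$. On $\cF'$ define
\[
\Phi_k(y)=\psi\big(\min\{y_k,L_k(y)-y_k\}\big)\prod_{j\ne k}(1+y_j)^{-1/2},\qquad h_k=\partial\Phi_k/\partial y_k,
\]
and set both functions to zero elsewhere. Since $\Phi_k$ vanishes at both ends of each section in direction $k$, we have $\int h_k=0$. Also
\[
\|h_k\|_2^2\le\tfrac12\log(1+2^{3M+2}/\epsilon)\,\log^{d-1}(1+2^{3M+2})\le CM^d .
\]
The integral $h_k([0,t])$ equals the integral of $\Phi_k$ over the face $\{y\in[0,t]:y_k=t_k\}$, so it is nonnegative. Let $m$ be near and $t\in\cF_m$. On the part of this face where $y_j\le2^{m_j}$ for $j\ne k$, the argument of $\psi$ is at least $2^{m_k}s_k(t)$. Since $\epsilon|2^m|\le1$,
\[
h_k([0,t])\ge2^{-d/2}\sqrt{2^{-m_k}|2^m|}\;\psi(2^{m_k}s_k(t))\ge2^{-d/2}\big(\sqrt{|2^m|s_k(t)}-1\big).
\]
Put $h=2^{d/2}a\sum_kh_k+(2a+1)(\Ind_{[0,1]^d}-\Ind_{[-1,0]^d})$. Then $\|h\|_2^2\le CM^d$ and $h([0,t])\ge1$ for all $t\succeq\one$. On near $\cF_m$ we have $h([0,t])\ge1+a(1+\sqrt{|2^m|s(t)})$.

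The function $h$ has integral zero and vanishes outside $\cF\cup[-1,0]^d$. So shifting $W$ by $h$ shifts $H(t)$ by $h([0,t])$. By Lemma~\ref{l:gauss}(a) and Step 1, the path $H-h([0,\cdot\,])$ lies in $\cK$ with probability at least $e^{-CM^d}$. On that event, \eqref{tube} gives $H(t)+2^{-M}|t|\ge1$ on every $\cF_m$.
\end{proof}

\end{document}
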